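# A max-flow formula for the communication–computation tradeoff in low-dimensional distributed convex optimization over lossy links

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast a network with unreliable links can minimize a sum of bounded convex functions of a common variable of small dimension $n$. Such problems arise in coordinated model predictive control (MPC). Member $r$ may evaluate $T_r$ values and subgradients between communication cycles, and link $l$ fails independently in each cycle with probability $\rho_l$. Message length and arithmetic are not charged, and the $T_r$ are equal or satisfy a balance condition.

We show that the best per-cycle exponent of the worst-case expected error, over all algorithms, is given by a maximum-flow problem, up to an additive $O(\text{number of links}+\ln n)$. The link capacities are $\ln(1/\rho_l)$, and local computation enters as a budget on the total flow. We also find the optimal error for every fixed failure pattern, up to factors independent of the $T_r$. With ideal links, diameter $D$, $K$ cycles and equal budgets $T$, it is of order $T^{-2\lfloor K/D\rfloor/n}$.

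## 1. Introduction

Vehicles in a formation, like many other networked systems, must agree on a few common quantities before a deadline. In MPC-based coordination these quantities minimize a sum of convex functions, each evaluated by one member through a local program. Gautam et al. [1] asked how time and energy should be divided between these evaluations and communication over links whose reliability depends on transmit power. They answered this for a variant of distributed dual averaging [2], by tuning an upper bound of order $\kappa^{-1/2}$ on its expected error after $\kappa$ iterations. The common variable in their example has dimension three. Here we ask what the best possible algorithm achieves in such low dimensions.

The tradeoff has been tuned for several other particular methods [3–5]. Optimal methods are known in the dimension-free theory of nonsmooth problems [6–9]. There the error after $K$ cycles is of order $1/K$ at best, but the lower bounds need a dimension that grows with $K$. In fixed dimension, cutting-plane methods converge geometrically [10], and cuts can be exchanged over a network [11]. With one exchange per cut, however, the guaranteed exponent does not improve as processors become faster. Batched queries have been studied for convex optimization [12,13] and for distributed selection [14]. For averaging under link failures, the exponent of convergence in probability is a minimum cut [15]. I know of no earlier result giving the joint dependence of the optimal rate on computation, topology and losses.

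We prove that the optimal exponent is, within a gap independent of all $T_r$ and $\rho_l$,

$$
F=\min_{j\ne r}\ \max\Big\{\operatorname{val}(y):\ y\text{ is a flow from }j\text{ to }r,\ \ |y_l|\le\ln\frac1{\rho_l},\ \ \sum_l|y_l|\le\frac{\ln(T_jT_r)}{n}\Big\}. \tag{1}
$$

Under the balance condition A3 below, one deterministic algorithm attains this without acknowledgements or knowledge of the links. The converse covers randomized algorithms and uses smooth, well-conditioned functions. Our algorithm sends long messages, and the gap is $O(\text{number of links}+\ln n)$. The formula is therefore informative for small $n$, many local evaluations, and reliable links whose cost is mainly latency.

Several ingredients are classical. The power $2/n$ comes from polytope approximation [16,17], whose projection-net idea we use. Our hard instances combine nested perturbations, as in [13], with pointer chasing [18]. The flow argument adapts the temporally repeated flows of Ford and Fulkerson [19]. The main new step is a notion of accuracy for local models that renews itself at every scale without synchronization. It lets the factor $T^{-2/n}$ be gained at every exchange, with no smoothness assumption.

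Section 2 describes the model. Section 3 presents the algorithm and the bounds. Section 4 returns to the design problem of [1], Section 5 gives examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $B$ its unit ball. A convex body is a compact convex set with nonempty interior. Sums and differences of sets are taken elementwise. $C,C_0,C_1$ are absolute constants, and $C$ may change between occurrences.

## 2. Problem setup

### 2.1. Members and objective

Eliminating the local variables reduces the overall MPC problem of [1] to

$$
h^*=\min_{x\in V}h(x),\qquad h=\sum_{r=1}^N h_r,\qquad N\ge2.
$$

**A1** $V\subset\mathbb R^n$ is a known convex body, and each $h_r:V\to[0,1]$ is convex and continuous.

The Lipschitz functions of [1] satisfy A1 after a shift and a scaling. We put $h_r=+\infty$ outside $V$ and fix a minimizer $x^*$. In a *call*, member $r$ obtains the value and a subgradient of $h_r$ at an interior point of its choice.

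### 2.2. Computation and communication

The members are the nodes of a connected undirected graph with link set $\mathcal E$. There are computation phases $0,\dots,K$, and communication cycle $t$ separates phases $t-1$ and $t$. In each phase member $r$ makes at most $T_r\ge1$ adaptive calls. In each cycle every working link carries an arbitrary message in both directions. After phase $K$, member $r$ outputs $\hat x_r\in V$. The *error* is $\max_r h(\hat x_r)-h^*$.

**A2** Link $l$ fails in a cycle with probability $\rho_l\in[0,1)$, independently across links and cycles.

**A3** Either all $T_r$ are equal, or $\min_rT_r\ge(C_0Nn)^n\ln(e\max_rT_r)$, with $C_0$ sufficiently large.

A *pattern* $\omega$ is a set of failed (link, cycle) pairs. Let $\varepsilon(\omega)$ be the infimum over algorithms of the worst-case expected error under $\omega$. The algorithms may know $\omega$ and use shared randomness. Let $\varepsilon_K$ be the corresponding quantity under A2, with the functions chosen before the failures are drawn.

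### 2.3. Chains

Put
$$s_r=\tfrac2n\ln T_r,\qquad s_{\max}=\max_rs_r,\qquad \varphi_l=\ln(1/\rho_l)\in(0,\infty].$$

Fix $\omega$. For $j\neq r$, let $\tau_{jr}(t)$ be the first phase in which $r$ can hold a message sent by $j$ after phase $t$, allowing relays and waiting. If there is no such phase, set $\tau_{jr}(t)=K+1$. This function is nondecreasing in $t$.

A sequence of members $r_0,r_1,\dots$ with $r_{i+1}\ne r_i$ has times $t_0=0$ and $t_{i+1}=\tau_{r_ir_{i+1}}(t_i)$. We call $r_0,\dots,r_{m+1}$ a *chain* if $t_m\le K$ and $t_{m+1}=K+1$. Necessarily $m\le K$. Define

$$
W(\omega)=\min_{\text{chains}}\ \sum_{i=1}^m s_{r_i}.
$$

## 3. Optimal distributed optimization over lossy links

### 3.1. A model-refinement algorithm

A *model* $\hat h_r$ is a maximum of finitely many affine minorants of $h_r$ on $V$, and is $+\infty$ outside $V$. Each call supplies one more minorant. For $\Psi>0$ let

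$$
S_\Psi=\{h\le h^*+\Psi\},\qquad S_\Psi^+=S_\Psi+(S_\Psi-S_\Psi).
$$

We do not require a model to be uniformly close to $h_r$, which can be expensive where $h_r$ is steep. It only has to reproduce the minorants that take part in nearly optimal dual solutions.

- A tuple of affine functions $a_j\le h_j$, $j=1,\dots,N$, is **$\Psi$-tight** if $\sum_ja_j\ge h^*-16n\Psi$ on $S_\Psi$.
- A model $\hat h_r$ is **$\Psi$-accurate** if $\hat h_r\ge a_r-\Psi/(4N)$ on $S_\Psi^+$ for every $\Psi$-tight tuple.
- A model has **level $\mu$** if it is $\Psi$-accurate for all $\Psi\ge4Ne^{-\mu}$.

The zero model has level $0$, and adding minorants preserves a level. The definitions refer only to the true problem, so models built at different times can be combined.

**Lemma 1.** *From $\Psi$-accurate models of all members one can compute a point $x_0$, a centred ellipsoid $E$ and affine functions $b_j\le\hat h_j$ such that*

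$$
x_0+E\subset S_\Psi,\qquad S_\Psi^+\subset x_0+32nE,
$$

*and $\sum_jb_j$ is a constant in $[h^*-\Psi/4,\,h^*]$.*

**Proof.** Write $S=S_\Psi$, $\hat h=\sum_j\hat h_j$ and $\hat h^*=\min\hat h\le h^*$. By Fenchel duality [20, Theorem 16.4], every affine minorant of $h$ is a sum of affine minorants of the $h_j$. The same holds for $\hat h$. Hence, for affine $a\le h$,

$$
a\ge h^*-16n\Psi\ \text{ on }S\quad\Longrightarrow\quad \hat h\ge a-\Psi/4\ \text{ on }S_\Psi^+. \tag{2}
$$

Let $\|\cdot\|_S$ be the norm with unit ball $S-S$, and put

$$
U=S+\frac{S-S}{16n},\qquad \tilde h(x)=\min_v\{h(v)+16n\Psi\|x-v\|_S\}.
$$

Take $x$ on the boundary of $U$. Considering $v\in S$ and $v\notin S$ separately gives $\tilde h(x)\ge h^*+\Psi$. A supporting affine function $a$ of $\tilde h$ at $x$ is a minorant of $h$, and is $16n\Psi$-Lipschitz in $\|\cdot\|_S$. Every point of $S$ lies within $1+1/(16n)$ of $x$, so (2) applies to $a$. Thus $\hat h(x)\ge h^*+3\Psi/4$. Since $\hat h(x^*)\le h^*$, convexity extends this bound to all points outside $U$.

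Consequently $\hat S=\{\hat h\le\hat h^*+\Psi/2\}\subset U$. Applying (2) to $a\equiv h^*$ gives $\hat h^*\ge h^*-\Psi/4$. Therefore $\hat S\supset x^*+\frac14(S-x^*)$.

By John's theorem, choose $x_0$ and $E$ with $x_0+2E\subset\hat S\subset x_0+2nE$. Then

$$S-S\subset4(\hat S-\hat S)\subset16nE,$$

so $x_0+2E\subset U\subset S+E$. Comparing support functions gives $x_0+E\subset S$. It follows that $S_\Psi^+\subset x_0+2(S-S)\subset x_0+32nE$. Finally, split the constant minorant $\hat h^*$ of $\hat h$ to obtain the $b_j$. □

The next lemma concerns a single member. Its proof proceeds from coarse to fine scales in order to avoid a logarithmic loss.

**Lemma 2.** *Let $f\ge0$ be convex and continuous on a known convex body containing $B$, with $f\le5/4$ on $B$. Let $\hat f\ge0$ be a model of $f$ and let $\beta>0$. At most $(C_1n/\beta)^n$ calls suffice to enlarge $\hat f$ so that*

$$\hat f\ge\alpha-3\beta^2\quad\text{on }32nB$$

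*for every affine $\alpha\le f$ with $\|\nabla\alpha\|\le10n$.*

**Proof.** Let $Q(z)=\min_u\{f(u)+\frac12\|u-z\|^2\}$, define $\hat Q$ likewise from $\hat f$, and put $d=Q-\hat Q\ge0$. Calls can only decrease $d$. Both envelopes are convex with 1-Lipschitz gradients, so

$$d(z')\le d(z)+\langle\nabla d(z),z'-z\rangle+\tfrac12\|z'-z\|^2.$$

Nonnegativity gives $\|\nabla d\|^2\le2d$, and hence

$$
d(z')\le2d(z)+\|z'-z\|^2. \tag{3}
$$

Set $\beta_k=2^k\beta$ and $R_k=100n+k$. Let $k_0\ge0$ be the least index with $\beta_{k_0}\ge R_{k_0}$. For $k=k_0,\dots,0$ we arrange that

$$
d\le3\beta_k^2\quad\text{on }R_kB. \tag{4}
$$

For $k=k_0$ no calls are needed, because $d(z)\le Q(z)\le5/4+\|z\|^2/2$.

Let $k<k_0$, assume (4) for $k+1$, and write $\zeta=\beta_k^2$. By (3), it suffices to achieve $d(z)\le\zeta$ at each point $z$ of a $\beta_k$-net in $R_kB$. There is such a net with at most $(3R_k/\beta_k)^n$ points. Fix one of them and put

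$$
\psi=f+\tfrac12\|\cdot-z\|^2,\qquad \hat\psi=\hat f+\tfrac12\|\cdot-z\|^2,
$$
$$
G=\{\psi\le Q(z)+\zeta\},\qquad P=\{\hat\psi\le\hat Q(z)+13\zeta\}.
$$

The body $P$ is known, and it contains $G$ because $d(z)\le12\zeta$.

We first compare their volumes. For $\|y\|\le1$ the conjugates satisfy $\hat\psi^*(y)-\psi^*(y)=d(z+y)\le12\zeta$. Therefore

$$\hat\psi(u)\ge\min_v\{\psi(v)+\|u-v\|\}-12\zeta,$$

and so $P\subset\{\psi\le Q(z)+25\zeta\}+25\zeta B$. By convexity, the first summand lies in a translate of $25G$. Also $\psi\le R_k^2$ on $B$, so shrinking $B$ towards the minimizer of $\psi$ shows that $G$ contains a ball of radius $\zeta/R_k^2$. Thus $\operatorname{vol}P\le(50R_k^2)^n\operatorname{vol}G$.

Run the centre-of-gravity method for $\psi$, starting from $P$, for $M_k=\lceil3n\ln(100R_k^2)\rceil$ steps. Add all resulting minorants to $\hat f$. A zero subgradient of $\psi$ gives $d(z)=0$ at once. Otherwise, by Grünbaum's inequality [21], each central cut keeps at most a fraction $1-1/e$ of the volume. The remaining volume is then less than $2^{-n}\operatorname{vol}G$.

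At every discarded point, the updated $\hat\psi$ is at least $Q(z)$. Suppose its minimum, attained at $q$, were below $Q(z)-\zeta$. Then $q\in P$, and the updated $\hat\psi$ would be below $Q(z)$ on $\frac12(q+G)\subset P$. This set would survive, contradicting the volume bound. Hence $d(z)\le\zeta$, which proves (4).

Since $R_k\le100n(1.01)^k$, the total number of calls is at most

$$
(300n/\beta)^n\sum_{k\ge0}(0.505)^kM_k\le(C_1n/\beta)^n.
$$

Finally, let $u\in32nB$ and let $v$ minimize $f(v)+27n\|u-v\|$. Comparison with $v=0$ gives $\|u-v\|\le33n$. There is $y\in\partial f(v)$ with $\|y\|\le27n$ and $\langle y,u-v\rangle=27n\|u-v\|$. The point $z=v+y$ lies in $R_0B$, and $Q(z)=f(v)+\frac12\|y\|^2$. By (4),

$$
\begin{aligned}
\hat f(u)&\ge Q(z)-3\beta^2-\tfrac12\|u-z\|^2\\
&=f(v)+27n\|u-v\|-\tfrac12\|u-v\|^2-3\beta^2\\
&\ge\alpha(v)+10n\|u-v\|-3\beta^2\ \ge\ \alpha(u)-3\beta^2.\qquad\square
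\end{aligned}
$$

**Proposition 3.** *Let $\Gamma=12C_1^2Nn^2$. A member holding models of level $\mu$ for all members can, with $T$ calls, give its own model the level $\mu+\frac2n\ln T-\ln\Gamma$.*

**Proof.** Let $r$ be the member. Apply Lemma 1 with $\Psi=4Ne^{-\mu}$, and use affine coordinates in which $x_0+E$ is $B$. The functions $f_j=(h_j-b_j)/\Psi$ are nonnegative, and their sum is at most $5/4$ on $B$.

For a $\Psi$-tight tuple put $\alpha_j=(a_j-b_j)/\Psi\le f_j$. On $B$ we have $\sum_j\alpha_j\ge-16n$, so $-16n-5/4\le\alpha_r\le5/4$. Hence $\|\nabla\alpha_r\|\le10n$. Lemma 2 with $\beta=C_1nT^{-1/n}$ now gives

$$
\hat h_r\ge a_r-\frac{\Gamma T^{-2/n}\Psi}{4N}\quad\text{on }S_\Psi^+ \tag{5}
$$

for every $\Psi$-tight tuple.

Let $0<\theta\le1$, and let $a$ be the sum of a $\theta\Psi$-tight tuple. For $x\in S_\Psi$, the point $(1-\theta)x^*+\theta x$ lies in $S_{\theta\Psi}$. Thus

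$$(1-\theta)h^*+\theta a(x)\ge h^*-16n\theta\Psi,$$

and the tuple is also $\Psi$-tight. Since $S^+_{\theta\Psi}\subset S^+_\Psi$, (5) makes the model $\theta\Psi$-accurate whenever $\Gamma T^{-2/n}\le\theta\le1$. □

We call this operation a *refinement at level $\mu$*. Put $\sigma_r=\max\{0,s_r-\ln(9\Gamma)\}$. Every model carries a label certifying its level. Initially all models are zero and have label $0$. In each phase member $r$ proceeds as follows.

1. Let $\mu$ be the least label among the newest models it holds for the other members.
2. While its own label is below $\mu$, refine its own model at that label and raise the label accordingly.
3. Refine at level $\mu$ with $\lfloor T_r/2\rfloor$ calls, and label the result $\mu+\sigma_r$.
4. Take as its estimate the point $x_0$ of Lemma 1 for $\Psi=4Ne^{-\mu}$. In the next cycle, send the newest model of every member to all neighbours.

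Step 3 is valid because $\lfloor T_r/2\rfloor\ge T_r/3$ whenever $\sigma_r>0$. Labels never decrease.

It remains to check the cost of Step 2. Any label of a member $j\ne r$ is at most an earlier label of $r$ plus $\sigma_j$. So Step 2 has to gain at most $\max_j\sigma_j$. With equal budgets, one refinement with $\lfloor T_r/2\rfloor$ calls suffices. Otherwise use refinements with $\lceil(e\Gamma)^{n/2}\rceil$ calls, each of which gains at least $1$. At most $2\ln(e\max_jT_j)$ are needed, and by A3 they take at most $T_r/2$ calls.

### 3.2. Convergence results for a given failure pattern

**Theorem 4.** *Under A1, for every $K$ and every pattern $\omega$,*

$$
\varepsilon(\omega)\ge n^{-2}(CN^4)^{-(K+1)}\,e^{-W(\omega)}.
$$

*If A3 also holds, the algorithm of Section 3.1 has error at most*

$$(CNn^2)^{K+1}e^{-W(\omega)}.$$

*In particular, take ideal links, diameter $D$ and equal budgets $T$. Then $\varepsilon(\omega)=\Theta(T^{-2\lfloor K/D\rfloor/n})$, with constants depending only on $n,N,K$.*

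**Proof.** *Upper bound.* Let $\mu_r(t)$ be the number found in Step 1 by member $r$ in phase $t$. We show by induction on $t$ that some sequence $r_0,\dots,r_{m+1}=r$ satisfies

$$t_{m+1}>t,\qquad \mu_r(t)\ge\sum_{i=1}^m\sigma_{r_i}.$$

Let $j$ attain the minimum in Step 1. If $\tau_{jr}(0)>t$, take the sequence $j,r$. Otherwise let $u<t$ be the last phase with $\tau_{jr}(u)\le t$. Then $\mu_r(t)=\mu_j(u)+\sigma_j$, and appending $r$ to the sequence for $(j,u)$ proves the claim.

For $t=K$, truncate the sequence to a chain. This gives $\mu_r(K)\ge W-K\ln(9\Gamma)$. By Lemma 1, the error of member $r$ is at most $4Ne^{-\mu_r(K)}$.

*Lower bound.* By John's theorem we may choose coordinates with $B\subset V\subset nB$. Fix a chain attaining $W$. For $1\le i\le m$, let $\Delta_i=t_i-t_{i'}$, where $i'$ is the last earlier index with $r_{i'}=r_i$. If there is none, let $\Delta_i=t_i$. Then $\sum_i\Delta_i\le NK$, so the arithmetic–geometric mean inequality gives $\prod_i\Delta_i\le(eN)^K$.

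Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Choose an absolute constant $\nu\in(0,\frac14]$ such that the Hessian of $\nu\langle\xi,x\rangle\chi(\|x\|)$ has norm at most $\frac12$ for all $\xi\in B$.

Draw $\xi_0,\dots,\xi_m$ independently and uniformly from $B$. Starting from $c_0=0$ and $\delta_0=1$, define

$$
c_{i+1}=c_i+\frac{\nu\delta_i}{N}\xi_i,\qquad \delta_i=\frac{\nu\delta_{i-1}}{N}(2\Delta_iT_{r_i})^{-1/n},
$$
$$
p_i(x)=-\nu\delta_i\langle\xi_i,x-c_i\rangle\,\chi\!\left(\frac{\|x-c_i\|}{\delta_i}\right),\qquad h_r(x)=\tfrac12\|x\|^2+\sum_{i\le m:\ r_i=r}p_i(x).
$$

The perturbation $p_i$ is supported in $P_i=c_i+\delta_iB$. It is affine on the concentric ball of half the radius, whose interior contains $P_{i+1}$. The Hessians of the $p_i$ thus have disjoint supports. So each $h_r$ has Hessian between $\frac12I$ and $\frac32I$, even when some perturbations are omitted. Moreover $\nabla h(c_{m+1})=0$, so

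$$
h(x)-h^*\ge\tfrac N4\|x-c_{m+1}\|^2. \tag{6}
$$

The functions $(h_r+\frac12)/(2n^2)$ satisfy A1, which accounts for the factor $n^{-2}$.

Fix the algorithm's random seed. Consider the *ideal run*, in which $p_i$ is omitted from $h_{r_i}$ before phase $t_i$. In this run, the state of $r_{i+1}$ before phase $t_{i+1}$ depends only on $\xi_0,\dots,\xi_{i-1}$. Indeed, information about $p_i$ cannot yet have arrived, and later perturbations are still omitted.

For $1\le i\le m$, let $A_i$ be the event that $r_i$ makes no call in $P_i$ before phase $t_i$ of the ideal run. Condition on $\xi_0,\dots,\xi_{i-2}$. This fixes those calls and decides $A_1,\dots,A_{i-1}$. If these events hold, all calls of $r_i$ before $t_{i'}$ lie outside $P_{i'}\supset P_i$. At most $\Delta_iT_{r_i}$ calls remain. The centre $c_i$ is uniform on a ball of radius $\nu\delta_{i-1}/N$, so each remaining call lies in $P_i$ with probability at most $1/(2\Delta_iT_{r_i})$. Hence

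$$\Pr(A_1\cap\dots\cap A_m)\ge2^{-m}.$$

On this event the true and ideal runs coincide. Neither the event nor the ideal output of $r_{m+1}$ depends on $\xi_m$. Since $\mathbb E\xi_m=0$ and $\mathbb E\|\xi_m\|^2\ge\frac13$, (6) bounds the expected error below by

$$
2^{-m}\frac{\nu^2\delta_m^2}{12N}
=2^{-m}\frac{\nu^2}{12N}\Big(\frac\nu N\Big)^{2m}e^{-W}\prod_{i=1}^m(2\Delta_i)^{-2/n}
\ge(CN^4)^{-(K+1)}e^{-W}.
$$

Average over the seed to finish. With ideal links, the smallest $m$ is $\lfloor K/D\rfloor$, attained by alternating between two members at distance $D$. □

**Remark 1.** The lower bound also holds if a call returns the minimizer of $h_r$ plus any chosen closed convex function, together with all derivatives of $h_r$ there. If the ideal minimizer lies outside the omitted supports, it is a local, hence global, minimizer for the true function. So the proof applies to the returned points. The local solves used in ADMM or dual decomposition cannot improve the power $2/n$. □

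The hard instance above depends on $\omega$. For equal budgets and fixed $K$, this dependence can be removed.

**Proposition 5.** *Let all $T_r=T$, let $0<\eta<1$, and let $J(\omega)$ be the least $m$ over all chains. There is one distribution of instances satisfying A1 on which every algorithm, under every pattern, has error at least $c\,T^{-2J(\omega)/n}$ with probability at least $1-\eta$. Here $c>0$ depends only on $n,N,K,\eta$.*

**Proof.** Use the same construction with levels $i=0,\dots,K$. At each level give every member its own perturbation $p_{i,r}$, with an independent vector $\xi_{i,r}$. Set

$$
c_{i+1}=c_i+\frac{\nu\delta_i}N\sum_r\xi_{i,r},\qquad
\delta_{i+1}=\frac{\nu\delta_i}N\Big(\frac{\eta}{2N(K+1)^2T}\Big)^{1/n}.
$$

The nesting and Hessian bounds persist, and the minimizer is $c_{K+1}$.

Put $t_{0,r}=0$ and $t_{i+1,r}=\max_{j\ne r}\tau_{jr}(t_{i,j})$. These times are nondecreasing in $i$. The ideal run omits $p_{i,r}$ before phase $t_{i,r}$.

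Let $j$ attain the maximum defining $t_{i+1,r}$. A perturbation depending on $\xi_{i,j}$ is visible only at members and phases reachable from member $j$ in phase $t_{i,j}$. So the state of $r$ before $t_{i+1,r}$ does not depend on $\xi_{i,j}$. Conditioning on all other variables, each of its calls before that phase hits $P_{i+1}$ with probability at most $\eta/(2N(K+1)^2T)$. By a union bound, the two runs differ with probability at most $\eta/2$.

Some member has $t_{J+1,r}=K+1$, so its ideal output does not depend on some $\xi_{J,j}$. Except with probability $\eta/2$, that output is at distance at least $(\eta/2)^{1/n}\nu\delta_J/N$ from the minimizer. Strong convexity, as in (6), completes the proof. □

### 3.3. Convergence results under random link failures

We can now prove the main result.

**Theorem 6.** *Under A1–A3, with $F$ given by (1),*

$$
F-|\mathcal E|\ln2-\ln(CNn^2)\ \le\ \liminf_{K\to\infty}\frac{\ln(1/\varepsilon_K)}K\ \le\ \limsup_{K\to\infty}\frac{\ln(1/\varepsilon_K)}K\ \le\ F+\ln(CN^4).
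$$

*The last inequality does not need A3. For every $K$, the algorithm of Section 3.1 has expected error at most*

$$
e^{s_{\max}}\big(CNn^2\,2^{|\mathcal E|}e^{-F}\big)^{K+1}. \tag{7}
$$

**Proof.** Let $\Phi(\omega)$ be the sum of $\varphi_l$ over all failed pairs $(l,t)$.

*Achievability.* We claim that every pattern satisfies

$$
\Phi(\omega)+W(\omega)\ge F(K+1)-s_{\max}. \tag{8}
$$

Take a chain attaining $W$ and fix $0\le i\le m$. Decompose a feasible flow of value $F$ from $r_i$ to $r_{i+1}$ into simple paths $P$ with weights $w_P\ge0$, discarding circulations. Then

$$
\sum_Pw_P=F,\qquad\sum_{P\ni l}w_P\le\varphi_l,\qquad\sum_Pw_P|P|\le\tfrac12(s_{r_i}+s_{r_{i+1}}).
$$

Consider a message sent along $P$ without waiting after a phase $u$ with $t_i\le u<t_{i+1}-|P|$. It would arrive before $t_{i+1}$, so it must meet a failure. Different values of $u$ use different (link, cycle) pairs. Hence the links of $P$ fail at least $t_{i+1}-t_i-|P|$ times in cycles $t_i+1,\dots,t_{i+1}-1$. Weighting by $w_P$, these cycles contribute at least

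$$F(t_{i+1}-t_i)-\tfrac12(s_{r_i}+s_{r_{i+1}})$$

to $\Phi$. Summing over $i$ proves (8).

By A2, $\mathbb Ee^{\Phi}\le2^{|\mathcal E|K}$. Together with (8) and Theorem 4, this gives (7) and the first inequality.

*Converse.* Let $j,r$ attain the minimum in (1), put $\bar s=(s_j+s_r)/2$, and fix $\eta>0$. For a function $p$ on the nodes, write $|\nabla_lp|$ for its absolute difference across link $l$. Linear programming duality gives, with the convention $\infty\cdot0=0$,

$$
F=\min\Big\{\bar sz+\sum_l\varphi_l(|\nabla_lp|-z)_+:\ z\ge0,\ p_j=0,\ p_r=1\Big\}.
$$

Choose $z>0$ and $p$ with values in $[0,1]$ for which the objective is at most $F+\eta$. Let $U$ be uniform on $[0,1)$, and set

$$\pi_v=\lfloor p_v/z+U\rfloor,\qquad \Delta=\pi_r,\qquad \Phi_\pi=\sum_l\varphi_l(|\nabla_l\pi|-1)_+.$$

Then $\mathbb E\Delta=1/z$. Each $|\nabla_l\pi|$ takes at most two adjacent integer values and has mean $|\nabla_lp|/z$. Since $(x-1)_+$ is affine between integers, $\mathbb E(\bar s+\Phi_\pi)\le(F+\eta)\mathbb E\Delta$. Some outcome therefore satisfies

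$$
\bar s+\Phi_\pi\le(F+\eta)\Delta. \tag{9}
$$

If $\bar s>0$, this forces $\Delta\ge1$. If $\bar s=0$, take instead $\pi_j=0$ and $\pi_v=1$ for $v\ne j$, which satisfies (9) with $\Delta=1$.

Let each link $\{u,v\}$ with $\pi_u<\pi_v$ fail in cycles $\pi_u+1,\dots,\pi_v-1$. These failures have total weight $\Phi_\pi$. By induction on time, a message from $j$ reaches no node $v$ before phase $\pi_v$. In particular, it does not reach $r$ before phase $\Delta$. The potential $\Delta-\pi$ delays messages from $r$ to $j$ in the same way and at the same weight.

Alternate these two blocks of length $\Delta$ to form a pattern $\omega$. The chain $j,r,j,\dots$ then has $m\le K/\Delta$, so (9) gives

$$
\Phi(\omega)+W(\omega)\le(F+\eta)K+\Phi_\pi+s_{\max}.
$$

All failures in $\omega$ occur with probability $e^{-\Phi(\omega)}$. Given this event, any further failures can be simulated by an algorithm for $\omega$ that discards messages using shared randomness. Thus $\varepsilon_K\ge e^{-\Phi(\omega)}\varepsilon(\omega)$. Apply Theorem 4, let $K\to\infty$, and then let $\eta\to0$. □

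## 4. Allocating time and energy in model predictive coordinated control

The design problem in [1] is a nonlinear mixed-integer program for the bound of one method. By Theorem 6, the corresponding objective for the best method is $KF$, within a term of order $K(|\mathcal E|+\ln n)$ as $K\to\infty$.

Let $\theta_r$ be the time per call at member $r$, $\delta_I$ the time per cycle, and $\delta_T$ the deadline. Let $\gamma_r(\varphi)$ be the energy that member $r$ spends per cycle, and $\gamma_{rm}$ its supply. Use the totals $\kappa_r=KT_r$ and $u=K\varphi$ as variables, and multiply the flows by $K$. Relaxing integrality and omitting the single extra computation phase, we maximize $Y$ over $K>0$, $\kappa_r\ge K$, $u\geq 0$ and flows $y^{jr}$ from $j$ to $r$, subject to

$$
\operatorname{val}(y^{jr})\ge Y,\qquad |y^{jr}_l|\le u_l,\qquad n\sum_l|y^{jr}_l|\le K\ln\frac{\kappa_j}K+K\ln\frac{\kappa_r}K,
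$$
$$
\theta_r\kappa_r+\delta_IK\le\delta_T,\qquad K\gamma_r(u/K)\le\gamma_{rm}.
$$

If each $\gamma_r$ is convex, this program is convex, because perspectives preserve convexity and concavity. That covers energy proportional to $1/\rho_l$ or to $\ln(1/\rho_l)$. Subtracting the per-cycle loss in (7) from the objective adds only a term linear in $K$. The guarantee (7) applies to any integer design that satisfies A3.

The control scheme also needs the members' estimates to be close to each other. If $h$ is $\lambda$-strongly convex, then $\|\hat x_j-\hat x_r\|^2$ is at most $8/\lambda$ times the error. So (7) bounds the mean-square disagreement as well.

## 5. Illustrative examples

Take equal budgets $T$ and equal loss probabilities $\rho$, and write $s=\frac2n\ln T$ and $\varphi=\ln(1/\rho)$. The last column gives the optimal error reduction per cycle for the system size used in [1], up to a factor independent of $T$ and $\rho$.

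| Graph | $F$ | $e^{-F}$ for $n=3$, $N=8$ |
|---|---|---|
| Tree of diameter $D$ | $\min\{s/D,\ \varphi\}$ | $\max\{T^{-2/(3D)},\ \rho\}$ |
| Ring, $N$ even | $\min\{2s/N,\ 2\varphi\}$ | $\max\{T^{-1/6},\ \rho^2\}$ |
| Complete graph | $\min\{s,\ (s+\varphi)/2,\ (N-1)\varphi\}$ | $\max\{T^{-2/3},\ \rho^{1/2}T^{-1/3},\ \rho^7\}$ |

In a tree the flow has only one route. In a ring, an equal split over both arcs costs $N/2$ per unit of flow, and an antipodal pair cannot do better. In a complete graph, the direct link carries up to $\varphi$ units at cost one, and the remaining flow uses two-hop routes.

Thus the diameter governs $F$ when computation is scarce, and the minimum cut governs it when computation is plentiful. Between these regimes the lengths of alternative routes matter. On a tree, $F$ stops improving once $\rho$ reaches $T^{-2/(nD)}$. These are scaling laws: our constants are too large for numerical predictions at the parameter values simulated in [1].

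## 6. Conclusion

With unrestricted messages and balanced budgets, the optimal error exponent of distributed convex optimization over independently failing links is a budgeted maximum flow, up to an additive $O(|\mathcal E|+\ln n)$. For a fixed failure pattern, the optimal power of the computation budget is determined exactly. The analysis does not cover packets of bounded length, and it is not sharp when the dimension is large compared with $\ln T$.

## References

[1] A. Gautam et al., J. Franklin Inst. 354 (2017) 3654–3677.

[2] J. Duchi, A. Agarwal, M. Wainwright, Dual averaging for distributed optimization, IEEE Trans. Autom. Control 57 (2012).

[3] K. Tsianos, S. Lawlor, M. Rabbat, Communication/computation tradeoffs in consensus-based distributed optimization, arXiv:1209.1076.

[4] A. Berahas, R. Bollapragada, N. Keskar, E. Wei, Balancing communication and computation in distributed optimization, arXiv:1709.02999.

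[5] S. Ren, N. Michelusi, E. Larsson, Budget-constrained multi-consensus decentralized gradient descent, arXiv:2610.08508.

[6] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, arXiv:1506.01900.

[7] G. Lan, S. Lee, Y. Zhou, Communication-efficient algorithms for decentralized and stochastic optimization, arXiv:1701.03961.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for non-smooth distributed optimization in networks, arXiv:1806.00291.

[9] D. Kovalev, E. Borodich, A. Gasnikov, D. Feoktistov, Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks, arXiv:2405.18031.

[10] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[11] M. Bürger, G. Notarstefano, F. Allgöwer, A polyhedral approximation framework for convex and robust distributed optimization, IEEE Trans. Autom. Control 59 (2014).

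[12] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994).

[13] J. Duchi, F. Ruan, C. Yun, Minimax bounds on stochastic batched convex optimization, COLT, 2018.

[14] F. Kuhn, T. Locher, R. Wattenhofer, Tight bounds for distributed selection, SPAA, 2007.

[15] D. Bajović, J. Xavier, J. Moura, B. Sinopoli, Consensus and products of random stochastic matrices: exact rate for convergence in probability, IEEE Trans. Signal Process. 61 (2013).

[16] R. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974).

[17] E. Bronshtein, L. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975).

[18] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993).

[19] L. Ford, D. Fulkerson, Constructing maximal dynamic flows from static flows, Oper. Res. 6 (1958).

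[20] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[21] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960).
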